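# When are size classes the optimal strata for Bayesian prediction under heteroscedasticity?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to form strata when a finite population total is predicted from a regression through the origin, with a separate slope in each stratum and error variance proportional to $X^b$ for known $b\ge0$. Mendelson and Elliott (2026) derived the expected posterior variance of this strategy and optimized the allocation for given strata. We optimize over all partitions of the population, assuming a common planning value for the variance constant.

For the leading term of their criterion, with units divisible between strata, size classes are optimal for every population, sample size and number of strata if and only if $1\le b\le2$. In that range, the leading term plus a linear sampling cost can be minimized over partitions of $N$ whole units into at most $H$ strata in $O(HN)$ steps after sorting. For other $b$ the optimal strata are nested, and size classes can be worse by an arbitrarily large factor.

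We also find a necessary and sufficient condition on $b$ and the range of sizes for the strategy always to obey the Godambe–Joshi bound. Under that condition, with a positive continuous size density and no certainty units, the number of strata minimizing the exact criterion plus cost is asymptotic to an explicit multiple of $N^{1/3}$. If instead $b<2/3$ and sampling rates are small, the best number of size classes on a fixed range stays bounded.

## 1 Introduction

Establishment surveys are routinely stratified by size. Since Dalenius and Hodges (1959), most of the theory has concerned where to put the class boundaries. It is usually assumed that strata should be intervals of the size measure, and that narrower intervals are better when the sample can support them.

Mendelson and Elliott (2026) proposed a Bayesian strategy for such surveys. It fits a weighted regression through the origin in each stratum and allocates the sample to minimize the expected posterior variance. Their theory takes the strata as given. Their application forms size classes by equalizing aggregate standard deviations, a rule derived for a different estimator, and their discussion leaves open how many strata to use.

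We ask whether this strategy should be stratified by size at all. Two effects compete. Narrow classes let sampling rates follow the unit standard deviations. Broad strata let the weighted regression lean on the units that say most about the slope. The second effect is absent from the first-order theory for design-consistent estimators, and the balance between the two changes at $b=2/3$, $b=1$ and $b=2$.

Section 2 reviews earlier work. Section 3 states our results on the shape of the optimal strata, their computation and their number. Section 4 gives illustrations, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Background

### 2.1 Stratification for design-based and model-assisted estimators

Suppose $Y_i=\alpha X_i+\varepsilon_i$, with independent errors of variance $v\sigma_i^2$, where $\sigma_i=X_i^{b/2}$. By Godambe and Joshi (1965), a design-unbiased estimator of the total from $n$ units has anticipated variance at least $v\,\mathrm{GJ}(n)$, where

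$$\mathrm{GJ}(n)=\frac1n\Big(\sum_i\sigma_i\Big)^2-\sum_i\sigma_i^2 .$$

Wright (1983) showed how to approach this bound with size classes of equal aggregate $\sigma_i$. Singh and Sukhatme (1969, 1973) derived cumulative cube-root boundary rules, including rules for ratio and regression estimators. Bühler and Deutler (1975) computed boundaries by dynamic programming. Lavallée and Hidiroglou (1988) and Rivest (2002) gave iterative methods allowing a take-all stratum. All of these methods search among size classes.

### 2.2 Model-based designs

Royall (1970) showed that, with one slope and $0\le b\le2$, the best sample for the best linear unbiased predictor consists of the largest units. Royall and Herson (1973) and Dorfman and Valliant (2000) studied size stratification with balanced samples. Clark (2020) showed that the Godambe–Joshi expression is an asymptotic *upper* bound for the anticipated variance of the best linear unbiased predictor. To our knowledge, the best partition for separate weighted regressions under stratified random sampling has not been determined.

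### 2.3 Optimal partitions

Chakravarty, Orlin and Rothblum (1985) proved that consecutive groups are optimal when the cost of a group is a concave function of two totals. This covers our large-sample problem with a linear sampling cost when $b=1$. For general $b$, the cost involves four totals and need not be concave.

With a linear sampling cost and unlimited strata, our problem resembles the disclosure problems of Rayo and Segal (2010) and Kolotilin, Corrao and Wolitzky (2025). The latter obtain conditions for nested and for fully separating solutions. Our structural result allows any limit on the number of strata and a fixed sample size. We borrow matrix searching from Aggarwal et al. (1987) and Wu (1991), and the cube-root calculation from quantization theory (Panter and Dite 1951).

## 3 Analytical results

### 3.1 Notation

The population has $N$ units with known sizes $X_i\in[l,u]$, where $0<l<u$. For a set $A$ of units, let $N_A$, $X_A$, $Z_A$ and $W_A$ be the totals of $1$, $X_i$, $X_i^b$ and $X_i^{2-b}$.

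A *design* consists of a partition into strata $A_h$ and a simple random sample of size $n_h$ from each. The strata are *size classes* if, for any two of them, every size in one is at most every size in the other.

### 3.2 Model and preposterior risk

In stratum $h$ the model is $Y_i\sim N(\alpha_hX_i,v_hX_i^b)$, independently, with $b\ge0$ known. Under the diffuse prior of Ericson (1969), the posterior mean predicts nonsampled units from the weighted least squares slope. Mendelson and Elliott (2026, sec. 3.5) show that the expected posterior variance of the total is

$$\sum_h \mathrm E_P(v_h)\,\frac{n_h-1}{n_h-3}\,\mathrm E\,k(s_h),\qquad k(s_h)=Z_{A_h\setminus s_h}+\frac{X_{A_h\setminus s_h}^2}{W_{s_h}}. \tag{1}$$

Here $\mathrm E$ averages over the sample $s_h$, and $\mathrm E_P(v_h)$ is the planning value of $v_h$.

We assume that this planning value is the same for every candidate stratum, as it is in the equal-aggregate rule, and scale it to one. We call (1) the *exact risk* $R$. We require $4\le n_h\le N_{A_h}$, except that a stratum of any size may be fully enumerated at zero risk. Without the factors $(n_h-1)/(n_h-3)$, $R$ is the anticipated mean squared error of the predictor under the model of Section 2.1 with $v=1$.

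At sampling fraction $f$, the leading term of $\mathrm E\,k$ is

$$V(A,f)=(1-f)Z_A+\frac{(1-f)^2X_A^2}{fW_A}. \tag{2}$$

We call $V=\sum_hV(A_h,f_h)$ the *large-sample risk*. It retains the finite population corrections, and $V\le R$ for every design (Lemma 1).

Formula (2) also applies to *fractional strata*. Unit $i$ then gives shares $a_{hi}\ge0$ to the strata, with $\sum_ha_{hi}=1$, and all totals are weighted by these shares. A unit belongs to each stratum in which it has a positive share.

### 3.3 Find the shape of the optimal strata

**Theorem 1.** *Fix $H\ge1$ and $0<n<N$. The large-sample risk attains its minimum over fractional designs with at most $H$ strata, $0<f_h\le1$ and $\sum_hf_hN_{A_h}=n$. In any minimizer, strata with equal sampling fractions can be merged without changing the risk. Any two strata with $f_1<f_2$ are arranged as follows.*

*(a) If $1\le b\le2$, every size in $A_1$ is at most every size in $A_2$. Thus size classes are optimal.*

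*(b) If $0\le b<1$, no size in $A_1$ lies strictly between two sizes in $A_2$.*

*(c) If $b>2$, no size in $A_2$ lies strictly between two sizes in $A_1$.*

We call the arrangements in (b) and (c) *nested*. They allow one stratum to surround another, so that small and large units share a slope while the middle units are kept apart. This can matter greatly.

**Theorem 2.** *Let $0\le b<1$ or $b>2$, and let $M>0$. There are a population, a sample size $n$ and a two-stratum design such that every size-class design of sample size $n$, with any number of classes, has at least $M$ times its exact risk. The same holds for the large-sample risk, with fractional classes allowed.*

### 3.4 Obtain the optimal boundaries

Now let each sampled unit cost $\lambda>0$ on the scale of the risk. Let $K(A)$ be the smallest value of exact risk plus sampling cost for stratum $A$. Its large-sample counterpart is

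$$C(A)=\min_{0<f\le1}\{V(A,f)+\lambda fN_A\}.$$

This has a closed form (Appendix A). If $Z_A\ge\lambda N_A$, the stratum is take-all and $C(A)=\lambda N_A$. Otherwise,

$$C(A)=Z_A+2\mu X_A,\qquad f=\frac{X_A}{X_A+\mu W_A}, \tag{3}$$

where $\mu$ is the positive root of

$$G_A(\mu)=Z_A+2\mu X_A+\mu^2W_A-\lambda N_A .$$

**Theorem 3.** *Let $1\le b\le2$ and $\lambda>0$.*

*(a) Splitting a size class into two size classes never increases $\sum_hC(A_h)$.*

*(b) The minimum of $\sum_hC(A_h)$ over all partitions into at most $H$ strata is attained by size classes of whole units. After sorting and forming cumulative totals, these classes can be found with $O(HN)$ evaluations of $C$.*

*(c) For these classes, $\sum_hK(A_h)$ is within $c_2H$ of its minimum over all partitions into at most $H$ strata. The constant $c_2$ depends only on $b,l,u,\lambda$.*

Since $\sum_hK(A_h)$ is of order $N$, the relative error in (c) is $O(H/N)$.

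### 3.5 Compare with the Godambe–Joshi bound

The Bayesian predictor is not design-unbiased, so it may or may not fall below the Godambe–Joshi bound.

**Theorem 4.** *Let $L=u/l$. The inequality $R\ge\mathrm{GJ}(n)$ holds for every population with sizes in $[l,u]$ and every design if and only if*

$$\big|L^{b/2}-L^{1-b/2}\big|\le L^{b/2}-1. \tag{4}$$

*Condition (4) always holds if $1\le b\le2$, and never holds if $b\le2/3$ or $b>2$. If $2/3<b<1$, it holds exactly when $L\le L(b)$, where $L(b)$ is the root above one of $2L^{b/2}=1+L^{1-b/2}$.*

For example, $L(0.8)\approx11$ and $L(0.9)\approx800$.

### 3.6 Choose the number of strata

Fix $\lambda>u^b$. The sampling rates $\pi(x)=x^{b/2}/\sqrt\lambda$ are then below one, so there are no certainty units. The competition described in Section 1 is measured by

$$\gamma(x)=\frac{b^2}{4}-(1-b)^2\{1-\pi(x)\}^2 .$$

**Theorem 5.**

*(a) Suppose (4) holds. Let $X_i=F^{-1}(i/N)$, where $F$ has a continuous positive density $\varphi$ on $[l,u]$. Then $\gamma>0$. Put*

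$$\eta(x)=\left[\frac{\pi(x)\gamma(x)\varphi(x)}{12x^2\{1-\pi(x)\}}\right]^{1/3}.$$

*As $N\to\infty$, the minimum of $\sum_hK(A_h)$ over all partitions equals*

$$\sum_i\big(2\sqrt\lambda\,\sigma_i-\sigma_i^2\big)+3\lambda N^{1/3}\int_l^u(1-\pi)\eta\,dx+o(N^{1/3}). \tag{5}$$

*Every minimizing partition has $\{1+o(1)\}N^{1/3}\int_l^u\eta\,dx$ strata. That many size classes, with equal integrals of $\eta$, attain (5).*

*(b) Suppose $\gamma<0$ on $[l,u]$. There is a constant $H^*$, depending only on $b,l,u,\lambda$, with the following property. In any population with sizes in $[l,u]$, every minimizer of $\sum_hK(A_h)$ among partitions into size classes has at most $H^*$ classes.*

The first term of (5) is $\min_n\{\mathrm{GJ}(n)+\lambda n\}$, with $n$ ranging over the positive reals. For $b<2/3$, part (b) applies whenever $\pi(u)<(2-3b)/(2-2b)$.

## 4 Illustrations

At negligible sampling fractions, the large-sample risk of a single stratum is $\overline X^{\,2}/(\overline{X^{2-b}}\,\bar\sigma^2)$ times the Godambe–Joshi bound, where bars denote population means. The bound is also the limiting large-sample risk of very fine size classes. Inserting lognormal moments with log-variance $\tau^2$ gives the ratio

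$$\exp\{\tau^2(3b-2)(2-b)/4\}.$$

For $\tau=1$, this is $1.28$ at $b=1$ and $0.37$ at $b=0$. In the latter case, fine stratification by size multiplies the risk by about $2.7$.

For $b=1$, log-uniform sizes on $[1,100]$ and $n=500$ at small sampling rates, the asymptotic formula of Theorem 5(a) gives about six strata. In contrast, the log-revenue application of Mendelson and Elliott has $\hat b=0.55$ and a sampling rate near $0.013$. These values fall under Theorem 5(b), whose limit on the rate is $0.39$.

## 5 Discussion

### 5.1 Summary of results

For $1\le b\le2$, size classes minimize the large-sample risk among all partitions, at any sampling fraction. With a linear sampling cost, their boundaries can be optimized globally. Outside this range, the restriction to size classes can be arbitrarily costly. For $b<2/3$ and small sampling rates, even an unlimited sample does not justify refining size classes indefinitely.

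### 5.2 Limitations and future directions

We assumed a known $b$ and a common planning value of $v_h$. If that value varies across predefined sectors, the results apply within each sector.

Our criterion gives no credit for protection against a nonlinear mean. That is a separate reason to use size classes, and nested strata would give some of it up.

Theorem 3 shows that size classes are nearly optimal for the exact criterion; we do not claim that they minimize it exactly. The $N^{1/3}$ law depends on the factor $(n_h-1)/(n_h-3)$, which comes from estimating a variance in each stratum. Finally, Theorem 5 does not determine the number of strata when (4) fails and $\gamma$ is somewhere nonnegative, or the best number of nested strata.

## Appendix A Properties of the large-sample risk

### A.1 A saddle-point representation

Define

$$\psi(x;f,\mu)=(1-f)x^b+2(1-f)\mu x-f\mu^2x^{2-b}+\lambda f .$$

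Its total over $A$ is $\Psi_A(f,\mu)=Z_A+2\mu X_A-fG_A(\mu)$. This is a strictly concave quadratic in $\mu$, and

$$V(A,f)+\lambda fN_A=\max_\mu\Psi_A(f,\mu),\qquad\text{attained at }\mu=\frac{(1-f)X_A}{fW_A}. \tag{6}$$

At this $\mu$, the derivative of the left side in $f$ is $-G_A(\mu)$. Its derivative in the share of a unit of size $x$ is $\psi(x;f,\mu)$.

As $f$ increases to one, $\mu$ decreases from infinity to zero. Since $G_A$ is strictly increasing on $[0,\infty)$, this gives (3) and the take-all case.

### A.2 Comparison with the exact risk

**Lemma 1.** *There are positive constants $c,c_1,c_2$, depending only on $b,l,u$ and (for $c_1,c_2$) on $\lambda$, such that every nonempty stratum $A$ of whole units satisfies the following.*

*(a) If $f=m/N_A$ for a sample of size $m$, and the sizes in $A$ span an interval of length $d$, then $0\le\mathrm E\,k(s)-V(A,f)\le cd^2/f^2$.*

*(b) $C(A)\le K(A)\le C(A)+c_2$.*

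*(c) If $\lambda>u^b$, then $K(A)\ge C(A)+c_1$.*

*Proof.* (a) With $\mu$ as in (6), expanding the square shows that

$$\mathrm E\,k(s)-V(A,f)=\mathrm E\,\frac{(X_{A\setminus s}-\mu W_s)^2}{W_s}.$$

The quantity being squared is $X_A-\sum_{i\in s}(X_i+\mu X_i^{2-b})$, which has mean zero. Since $\mu=O(1/f)$, the summands span an interval of length $O(d/f)$. Its variance is therefore $O(md^2/f^2)$. Also $W_s\ge m\min_iX_i^{2-b}$, which proves (a).

(b) The lower bound follows from (a). In (3) we have $\mu^2W_A\le\lambda N_A$, so the optimal $f$ is at least some constant $f_0>0$. Take $m=\min\{N_A,\max(4,\lceil fN_A\rceil)\}$. This adds at most $4\lambda$ to the cost and does not increase $V$.

If $m=N_A$, the exact risk is zero. Otherwise $\mathrm E\,k-V=O(1)$ by (a), and $2\,\mathrm E\,k/(m-3)\le8\,\mathrm E\,k/(f_0N_A)=O(1)$.

(c) Put $\epsilon=\{1-\pi(u)\}^2/2$. Cauchy–Schwarz gives $X_A^2\le Z_AW_A$, so $V(A,f)\le(1-f)Z_A/f$. Taking $f=\pi(u)$ shows that $C(A)\le\lambda(1-2\epsilon)N_A$.

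Let $m$ attain $K(A)$. If $m>(1-\epsilon)N_A$, then $K(A)\ge\lambda m\ge C(A)+\lambda\epsilon$. Otherwise the exact risk is at least $(1+2/m)V$, and $2V/m\ge2\epsilon Z_A/N_A\ge2\epsilon l^b$. ∎

## Appendix B Shape of the optimal strata

### B.1 Proof of Theorem 1

*Existence.* Take a minimizing sequence along which the shares and fractions converge. If a stratum has positive limiting size, its fraction cannot tend to zero, by (2). A vanishing stratum has nonnegative risk and a vanishing sample, so it can be discarded. The limit is a minimizer.

*First-order conditions.* Consider any minimizer and its nonempty strata. Let $\mu_h$ be given by (6). Since $n<N$, some $f_j$ is below one. Choose $\lambda>0$ so that $G_{A_j}(\mu_j)=0$, and write $\psi_h(x)=\psi(x;f_h,\mu_h)$.

Any small change in the other variables can be offset by changing $f_j$ to preserve $n$. That adjustment has no first-order effect on $V+\lambda\sum_hf_hN_{A_h}$. The derivatives in Appendix A.1 therefore give

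$$G_{A_h}(\mu_h)=0\ \text{ if }f_h<1,\qquad \psi_h(X_i)=\min_{h'}\psi_{h'}(X_i)\ \text{ if }a_{hi}>0. \tag{7}$$

*The $f_h$ and $\mu_h$ are oppositely ordered.* Suppose that $f_1\le f_2$ and $\mu_1<\mu_2$. Then $\mu_2>0$, so $f_1\le f_2<1$. By (7), $G_{A_1}(\mu_2)>G_{A_1}(\mu_1)=0$. Hence

$$\Psi_{A_1}(f_2,\mu_2)\le\Psi_{A_1}(f_1,\mu_2)<\Psi_{A_1}(f_1,\mu_1).$$

This contradicts the second condition in (7), summed over $A_1$. Thus $f_1\le f_2$ implies $\mu_1\ge\mu_2$.

In particular, strata with equal $f_h$ have equal $\mu_h$. By (6), merging them leaves the risk unchanged.

*Arrangement of two strata.* Let $f_1<f_2$. Then $\mu_1>0$, and the ordering just proved gives

$$P=2\{(1-f_1)\mu_1-(1-f_2)\mu_2\}>0.$$

Put $e(x)=x^{b-2}\{\psi_1(x)-\psi_2(x)\}$. By (7), $e\le0$ on $A_1$ and $e\ge0$ on $A_2$. We have

$$e(x)=(f_2-f_1)(x^{2b-2}-\lambda x^{b-2})+Px^{b-1}+\text{constant},$$

and so

$$x^{3-b}e'(x)=(b-1)\{2(f_2-f_1)x^b+Px\}+(2-b)\lambda(f_2-f_1).$$

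If $1\le b\le2$, the right side is positive. Then $e$ is strictly increasing, which proves (a).

If $0\le b<1$, the right side is strictly decreasing. Then $e$ is strictly quasi-concave, so it is positive strictly between any two sizes in $A_2$. This proves (b).

If $b>2$, the right side is strictly increasing. Then $e$ is negative strictly between any two sizes in $A_1$, which proves (c). ∎

### B.2 Proof of Theorem 2

Put $\Phi(A)=X_A(N_A/W_A)^{1/2}$. From (2) and $X_A^2\le Z_AW_A$,

$$\big|V(A,f)-\Phi(A)^2/(fN_A)\big|\le Z_A.$$

By Cauchy–Schwarz, every design, fractional or not, has

$$V\ge\frac1n\Big\{\sum_h\Phi(A_h)\Big\}^2-\sum_iX_i^b. \tag{8}$$

Fix the relative frequencies of finitely many sizes, and let $N\to\infty$ with $n=\lfloor\sqrt N\rfloor$. The first term in (8) is of order $N^{3/2}$ and the second is $O(N)$. For a fixed grouping of the sizes into two strata, allocate in proportion to $\Phi$ and round. Lemma 1(a) shows that both $V$ and $R$ are then asymptotic to the first term.

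It therefore suffices, for each integer $T\ge2$, to find frequencies for which size classes have at least $T/12$ times the value of $\sum\Phi$ for two suitable strata. Since $\Phi$ is homogeneous in the frequencies, we need not normalize them. A size class that contains the smallest and largest of three sizes contains all units of the middle size.

*Case $b<1$.* Let $y=\lceil T^{(6-4b)/(1-b)}\rceil$. Take sizes $1,T^4,y$ with frequencies $1,T^{-3},1/y$. The strata $\{1,y\}$ and $\{T^4\}$ have

$$\textstyle\sum\Phi\le(2\sqrt2+1)T^{2b-3}\le4T^{2b-3}.$$

Now consider size classes. If those containing only size 1 have total frequency at least $1/2$, then $\sum\Phi\ge1/2$. Otherwise a single class $A$ contains size 1 with frequency at least $1/2$. There are two possibilities.

- If $A$ omits size $y$, then $W_A\le T^{4-4b}X_A$, so $\Phi(A)\ge T^{2b-2}/2$.
- If $A$ includes size $y$, then $X_A\ge T$ and $W_A\le4T^{6-4b}$, so $\Phi(A)\ge T^{2b-2}/\sqrt8$.

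In every case $\sum\Phi\ge T^{2b-2}/3$.

*Case $b>2$.* Take sizes $T^{-2/(b-2)},1,T^3$ with frequencies $T^{-2},1,T^{-2}$. Grouping the two outer sizes gives $\sum\Phi\le2\sqrt2+1\le4$.

A size class containing size $T^3$ either omits the smallest size or contains all units of size 1. In both cases $W_A\le2N_A$, so $\Phi(A)\ge X_A/\sqrt2$. Hence $\sum\Phi\ge T/\sqrt2$. ∎

## Appendix C Moving a class boundary

### C.1 Second derivatives

For a nonempty fractional stratum $A$, let $(f,\mu)$ be as in (3), or $(1,0)$ if $A$ is take-all. This pair is continuous in the shares. The derivative of $C$ on adding mass at size $x$ is $\psi(x;f,\mu)$, so $C$ is continuously differentiable.

Suppose $A$ is not take-all, and put

$$g(x)=x^b+2\mu x+\mu^2x^{2-b}-\lambda,\qquad r(x)=(1-f)x-f\mu x^{2-b}.$$

Both functions sum to zero over $A$. Also $\partial_f\psi=-g$ and $\partial_\mu\psi=2r$.

Add mass at size $y$, and differentiate $G_A(\mu)=0$ and $f(X_A+\mu W_A)=X_A$. This gives

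$$\dot\mu=-\frac{f\,g(y)}{2X_A},\qquad \dot f=\frac f{X_A}\{r(y)-fW_A\dot\mu\}.$$

The second derivative of $C$ in the masses at $x$ and $y$ is therefore

$$\Gamma_A(x,y)=-\frac f{X_A}\Big\{r(x)g(y)+g(x)r(y)+\frac{f^2W_A}{2X_A}g(x)g(y)\Big\}. \tag{9}$$

For take-all strata, $C$ is linear and we set $\Gamma_A=0$.

Sort the units, and let the $i$th occupy the cell $(i-1,i]$. Write $x(p)$ for the size at position $p$, and $C(p,q)$ for the cost of the fractional class $[p,q]$, with $C(p,p)=0$. Integrating twice gives, for $t_1\le t_2\le t_3\le t_4$,

$$C(t_1,t_4)+C(t_2,t_3)-C(t_1,t_3)-C(t_2,t_4)=\int_{t_1}^{t_2}\!\!\int_{t_3}^{t_4}\Gamma_{[p,q]}\big(x(p),x(q)\big)\,dq\,dp. \tag{10}$$

### C.2 Proof of Theorem 3

(a) For $1\le b\le2$, both $g(x)$ and $r(x)/x^{2-b}$ are nondecreasing. Since $g$ and $r$ sum to zero, both are nonpositive at the smallest size $x$ in $A$ and nonnegative at the largest size $y$. By (9),

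$$\Gamma_A(x,y)\ge0,\qquad\Gamma_A(x,x)\le0,\qquad\Gamma_A(y,y)\le0. \tag{11}$$

Thus (10) is nonnegative. Taking $t_2=t_3$ proves (a).

(b) The fractional problem has a minimizer, as in Appendix B.1, and this minimizes $V$ for its own sample size $n$. If $n=N$, one take-all class suffices. Otherwise Theorem 1 lets us take the strata to be intervals of $[0,N]$.

By the last two inequalities in (11), the objective is concave in a cut point that moves within one cell and between its neighboring cut points. A noninteger cut point can therefore be moved to an integer, or onto a neighbor and deleted, without raising the objective. Repeating this gives classes of whole units.

The optimum is now $M_H(N)$, where $M_1(q)=C(0,q)$ and

$$M_h(q)=\min_{p=0,\dots,q}\{M_{h-1}(p)+C(p,q)\}.$$

Nonnegativity of (10) is the Monge inequality. Under it, matrix searching finds all the minima in one stage of this recursion with $O(N)$ evaluations (Aggarwal et al. 1987; Wu 1991).

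(c) This follows from (b) and Lemma 1(b). ∎

## Appendix D Fine stratification

### D.1 Proof of Theorem 4

*Analysis of (4).* Consider the inequality

$$|t^{b/2}-t^{1-b/2}|\le|t^{b/2}-1|. \tag{12}$$

If $1\le b\le2$, it holds for all $t>0$, because $t^{1-b/2}$ lies between $1$ and $t^{b/2}$. If $b>2$, it fails for all $t>1$.

If $b<1$, put $j(t)=2t^{b/2}-1-t^{1-b/2}$. Then (12) says that $j(t)\ge0$ for $t\ge1$ and $j(t)\le0$ for $t\le1$. We have $j(1)=0$ and $j(t)\to-\infty$ as $t\to\infty$. Moreover,

$$t^{1-b/2}j'(t)=b-(1-b/2)t^{1-b}$$

is strictly decreasing and equals $3b/2-1$ at $t=1$. This gives the cases listed in the theorem.

For $b\ge2/3$ and $t\le1$, we have $1+t^{1-b/2}\ge2t^{1/2-b/4}\ge2t^{b/2}$. So (4) implies (12) for all $0<t\le L$.

*An identity.* Let $\bar\sigma$ be the mean of $\sigma_i$ in $A$, and define

$$B(A)=\sum_{i\in A}(2\sqrt\lambda\,\sigma_i-\sigma_i^2),\qquad S_A=\sum_{i\in A}(\sigma_i-\bar\sigma)^2,$$

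$$D_A=Z_A-\frac{X_A^2}{W_A}=\min_a\sum_{i\in A}\big(\sigma_i-aX_i^{1-b/2}\big)^2 .$$

Since $fV(A,f)=(1-f)Z_A-(1-f)^2D_A$,

$$V(A,f)+\lambda fN_A-B(A)=\frac{N_A(\bar\sigma-f\sqrt\lambda)^2+S_A-(1-f)^2D_A}{f}. \tag{13}$$

*Sufficiency.* Assume (4). Define $\xi\in[l,u]$ by $\xi^{b/2}=\bar\sigma$, and put $t_i=X_i/\xi$. Choosing $a=\xi^{b-1}$ gives $S_A-(1-f)^2D_A\ge\sum_{i\in A}\delta_i$, where

$$\delta_i=\xi^b\big\{(t_i^{b/2}-1)^2-(1-f)^2(t_i^{b/2}-t_i^{1-b/2})^2\big\}\ge f(\sigma_i-\bar\sigma)^2. \tag{14}$$

The last inequality follows from (12). Thus (13) is nonnegative. Summing over strata with $\sqrt\lambda=\sum_i\sigma_i/n$ gives $R\ge V\ge\mathrm{GJ}(n)$.

*Necessity.* Suppose (4) fails. Use one stratum, with a rational proportion $\epsilon$ of its units at size $u$ and the rest at size $l$. Then

$$(D_A-S_A)/N=\epsilon\,l^b\big\{(L^{b/2}-L^{1-b/2})^2-(L^{b/2}-1)^2\big\}+O(\epsilon^2).$$

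Fix $\epsilon$ and then a rational $f$, both small enough that $S_A<(1-f)^2D_A$. By (13) with $\sqrt\lambda=\bar\sigma/f$, the difference $V-\mathrm{GJ}(fN)$ is a fixed negative multiple of $N$. By Lemma 1(a), $R-V=O(1)$. So $R<\mathrm{GJ}(fN)$ for large $N$. ∎

### D.2 Proof of Theorem 5(a)

Condition (4) gives $2/3<b\le2$, so $|1-b|\le b/2$ and $\gamma>0$. Put $\kappa(x)=\lambda\pi(x)\gamma(x)/x^2$, so that

$$\frac{\kappa\varphi}{12\eta^3}=\lambda(1-\pi).$$

For a stratum $A$, define $\Delta(A)=K(A)-B(A)$ and

$$J(A)=N^{-2/3}\sum_{i\in A}\frac{\eta}{\varphi}(X_i),\qquad T(A)=3\lambda N^{-2/3}\sum_{i\in A}\frac{(1-\pi)\eta}{\varphi}(X_i).$$

Over any partition, $\sum J\sim N^{1/3}\int\eta$ and $\sum T\sim3\lambda N^{1/3}\int(1-\pi)\eta$. Lemma 1(c) and the nonnegativity of (13) give $\Delta(A)\ge c_1$. Below, functions of size are evaluated at the point $\xi$ of the stratum in question.

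*Upper bound.* Use the size classes in the theorem, with sample sizes $m=\lceil N_A\bar\sigma/\sqrt\lambda\rceil$. Uniformly over the classes, the width is asymptotic to $N^{-1/3}/\eta$. Hence the sum of squares of the sizes about their mean is $Q=\varphi/(12\eta^3)+o(1)$.

The mean value theorem, applied to $x^{b/2}$ and to $x^{b-1}$ in $D_A=\min_a\sum X_i^{2-b}(X_i^{b-1}-a)^2$, gives

$$S_A=\tfrac14b^2\xi^{b-2}Q+o(1),\qquad D_A=(b-1)^2\xi^{b-2}Q+o(1).$$

Rounding contributes $O(1/N_A)$ to (13). So (13) equals $\kappa Q+o(1)=\lambda(1-\pi)+o(1)$.

By Lemma 1(a), $\mathrm E\,k-V=o(1)$ and $2\,\mathrm E\,k/(m-3)=2\lambda(1-\pi)+o(1)$. Each class therefore has $\Delta\le3\lambda(1-\pi)+o(1)=T+o(1)$. Summing gives $\sum\Delta\le\{1+o(1)\}\sum T$.

*Lower bound.* Consider any sequence of strata $A$, not necessarily size classes, along which $N\to\infty$ and $\Delta/T$ is bounded. We show that

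$$\frac{\Delta}{T}\ge\{1-o(1)\}\,\frac{J^2+2/J}{3}. \tag{15}$$

Since $c_1\le\Delta=O(N_AN^{-2/3})$, we have $N_A\to\infty$. Let $m$ attain $K(A)$, and put $f=m/N_A$. The exact risk is at least $(1+2/m)V$, so (13) gives

$$\Delta\ge N_A(\bar\sigma-f\sqrt\lambda)^2+\frac1f\sum_{i\in A}\delta_i+\frac{2V}m. \tag{16}$$

By (14) and (16), $f=\pi+o(1)$ and $S_A/N_A=O(N^{-2/3})$. Markov's inequality shows that all but $o(N_A)$ units lie within $N^{-1/4}$ of $\xi$. Call these units central. It follows that

$$2V/m=2\lambda(1-\pi)+o(1),\qquad T=\{3\lambda(1-\pi)+o(1)\}J.$$

For central units, $\delta_i/f=\{\kappa+o(1)\}(X_i-\xi)^2$ uniformly. For all other units, $\delta_i\ge0$.

Central sizes are at least $\{1-o(1)\}/(N\varphi)$ apart. Any $M$ points at least $d$ apart have a sum of squares of at least $d^2M(M^2-1)/12$ about any center. Therefore

$$\frac1f\sum_{i\in A}\delta_i\ge\{1-o(1)\}\frac{\kappa N_A^3}{12N^2\varphi^2}=\{1-o(1)\}\lambda(1-\pi)J^3 .$$

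Substituting in (16) proves (15).

Now $J^2+2/J\ge3$, with equality only at $J=1$. Hence $\Delta\ge\{1-o(1)\}T$ uniformly over all possible strata, since otherwise some sequence would contradict (15). Together with the upper bound, this proves (5).

*Number of strata.* Choose $\epsilon_N\downarrow0$ so that $\Delta\ge(1-\epsilon_N)T$ for all strata and $\sum\Delta\le(1+\epsilon_N)\sum T$ for a minimizing partition. In that partition, the nonnegative differences $\Delta-(1-\epsilon_N)T$ sum to $O(\epsilon_NN^{1/3})$.

Call a stratum exceptional if $\Delta>(1+\sqrt{\epsilon_N})T$. Its difference is at least $\Delta\sqrt{\epsilon_N}/(1+\sqrt{\epsilon_N})$. The exceptional strata thus have total $\Delta$ equal to $o(N^{1/3})$. Since each has $\Delta\ge c_1$ and $J=O(\Delta)$, both their number and their total $J$ are $o(N^{1/3})$.

For the remaining strata, (15) forces $J\to1$ uniformly. The number of strata is therefore asymptotic to $\sum J\sim N^{1/3}\int\eta$. ∎

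### D.3 Proof of Theorem 5(b)

Let $A$ be a fractional class with smallest size $x$, largest size $y$ and mean size $\bar X$. It is not take-all, because $\lambda>u^b$. Put $\beta=(b-1)\{1-\pi(x)\}$.

As $y-x\to0$, (3) gives $f=\pi(x)+o(1)$ and $\mu=x^{b-1}\{1-\pi(x)\}/\pi(x)+o(1)$. These errors and those below are uniform in $A$. On $[x,y]$,

$$r'=\beta+o(1),\qquad g'=\frac{2\lambda}x\Big(\frac b2-\beta\Big)+o(1),\qquad\frac{f^2W_A}{2X_A}=\frac x{2\lambda}+o(1).$$

Since $g$ sums to zero, $g(x)$ is the mean of $g(x)-g(X_i)$. The differences $x-X_i$ all have the same sign, so $g(x)=(x-\bar X)\{g'(x)+o(1)\}$. The same argument applies at $y$, and to $r$. Substituting in (9) and using $\gamma=b^2/4-\beta^2$ gives

$$\Gamma_A(x,y)=\frac f{X_A}(\bar X-x)(y-\bar X)\Big\{\frac{2\lambda\gamma(x)}x+o(1)\Big\}.$$

As $\gamma<0$ on $[l,u]$, there is a $d_0>0$ such that $\Gamma_A(x,y)\le0$ whenever $y-x\le d_0$. By (10) with $t_2=t_3$, merging two adjacent classes whose union spans at most $d_0$ does not increase $\sum C$.

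Take a size-class partition that minimizes $\sum K$. Let it have $H$ classes and large-sample cost $C_0$. Merge adjacent classes as above until no such merger remains. At most $H_0=2(u-l)/d_0+1$ classes are left, and their large-sample cost is at most $C_0$.

Apply Lemma 1(c) to the original partition and Lemma 1(b) to the merged one. Optimality of the original gives

$$C_0+c_1H\le\sum_hK(A_h)\le C_0+c_2H_0 .$$

Hence $H\le c_2H_0/c_1$. ∎
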